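# Almost Everywhere Consistency of Dirichlet Process Mixtures of Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hannah, Blei and Powell stated that the regression estimate of a Dirichlet process mixture of generalized linear models (DP-GLM) converges pointwise under a Kullback–Leibler support condition and two moment conditions. We show by example that these conditions are not sufficient. We then prove pointwise convergence with no support condition, for a class of base measures that contains the conjugate ones after a fixed truncation. If the covariates are bounded and have a density, and the response has finite moments, then almost surely the estimate converges to the true mean function at almost every covariate value. No continuity is assumed, and the response distribution may lie outside the model. Where the true distribution varies continuously, convergence is locally uniform. The results cover Gaussian, multinomial and Poisson models in every dimension.

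## 1 Introduction

The regression problem is to estimate the mean function $m(x)=\mathbb E[Y\mid X=x]$ from independent copies of a covariate–response pair $(X,Y)$. The DP-GLM of Hannah, Blei and Powell (2009, 2011) models the pair by a Dirichlet process mixture. Each component has its own covariate distribution and its own generalized linear model (GLM). The prediction at $x$ averages the local GLMs.

The main theorem of Hannah et al. (2009) concerns *asymptotic unbiasedness*, by which they mean almost sure convergence of this prediction to $m(x)$ at a given $x$. Its central hypothesis is that the true joint density is in the Kullback–Leibler support of the prior. This is a global requirement, and it excludes ordinary situations. A Poisson mixture cannot approximate underdispersed counts, and a rounded response has no Lebesgue density.

We first show that the theorem is false as stated. Its hypotheses allow the prediction to be unbounded in $n$ at every $x$.

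Our main result replaces the support condition by explicit conditions on the base measure. These bound the slopes, the response dispersion and the eccentricity of a component, while leaving its location, size and intercept free. For bounded covariates and a response with finite moments, the prediction then converges at every point satisfying a Lebesgue point condition. Thus the mean function may be merely measurable, the GLM may be misspecified, and irregularities of the data distribution away from $x$ do not affect the limit at $x$.

Section 2 discusses earlier work. Sections 3 and 4 give the background and the model. Section 5 contains the counterexample, the main theorem and examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Related work

Most consistency theory for Dirichlet process mixtures starts from the support condition of Schwartz (1965) and uses an integrated distance. This includes the density results of Ghosal, Ghosh and Ramamoorthi (1999), Shen, Tokdar and Ghosal (2013) and Canale and De Blasi (2017). It also includes the conditional density results of Norets and Pelenis (2012), Pati, Dunson and Tokdar (2013) and Wade et al. (2014). Recently Bariletto and Walker (2026) obtained Hellinger consistency of Gaussian location mixtures from little more than the support condition. Kleijn and van der Vaart (2006) treat misspecified models. Convergence in these distances does not imply convergence at any given point.

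Pointwise claims for Dirichlet process regression appear in Rodriguez, Dunson and Gelfand (2009) and Hannah et al. (2009, 2011), which are the closest works to ours. Supremum norm results for Bayesian density estimation include Castillo (2014) and, for mixtures, Scricciolo (2016) and Ho and Walker (2022). They assume a correctly specified model and regularity of the true density. Coram and Lalley (2006) allow measurable binary regression functions, but with a step function prior and the $L^1$ distance.

Almost everywhere convergence without smoothness is classical for kernel regression (Devroye, 1981; Greblicki, Krzyżak and Pawlak, 1984). To our knowledge, it has not been proved for a Dirichlet process mixture with unknown scales.

Our proof borrows several ideas. Discretizing a mixture by matching moments is from Ghosal and van der Vaart (2001). That exponential family likelihoods fit the mean under misspecification goes back to Lindsay (1981) for mixtures and to Gourieroux, Monfort and Trognon (1984) for regression. We also use balayage by stopped Brownian motion, and De Giorgi's device of gluing across a shell of small energy.

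## 3 Mathematical background

**Dirichlet process mixture models.** Write $|V|$ for the total mass of a measure $V$. A gamma process $W$ with finite shape measure $\Lambda$ gives independent $\mathrm{Gamma}(\Lambda(U),1)$ masses to disjoint sets $U$. Then $W/|W|\sim\mathrm{DP}(\Lambda)$, independently of $|W|$ (Ferguson, 1973). For nonnegative functions $k_1,\dots,k_n$, the moment formula for gamma processes gives

$$
\mathbb E\Big[e^{-n|W|}\prod_{i=1}^n\int k_i\,dW\Big]=(n+1)^{-|\Lambda|-n}\sum_{\mathcal P}\prod_{S\in\mathcal P}(|S|-1)!\int\prod_{i\in S}k_i\,d\Lambda, \tag{1}
$$

where $\mathcal P$ ranges over partitions of $\{1,\dots,n\}$. In a Dirichlet process mixture, given the partition of the data into clusters, each cluster parameter has the base measure updated by that cluster's likelihood as its law (Lo, 1984).

**Generalized linear models.** We use response densities

$$
g(y\mid\eta,\tau)=g_0(y,\tau)\exp\{(y\cdot\eta-b(\eta))/\tau\},
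$$

with mean $\nabla b(\eta)$, of three types.

- Gaussian: $y\in\mathbb R$ and $b(\eta)=\eta^2/2$.
- Poisson: $y\in\{0,1,\dots\}$, $b(\eta)=e^\eta$ and $\tau=1$.
- Multinomial: $y$ is a coordinate vector of $\mathbb R^q$, $b(\eta)=\log\sum_je^{\eta_j}$ and $\tau=1$.

## 4 Dirichlet process mixtures of generalized linear models

### 4.1 Model formulation

Let $\phi_{\mu,\Sigma}$ be the Gaussian density on $\mathbb R^d$, and let $\sigma^2$ be the smallest eigenvalue of $\Sigma$. A component has parameter $\theta=(\mu,\Sigma,\beta_0,\beta_1,\tau)$. Put

$$
g_\theta(y\mid x)=g(y\mid\beta_0+\beta_1x,\tau),\qquad m_\theta(x)=\nabla b(\beta_0+\beta_1x),\qquad k_\theta(x,y)=\phi_{\mu,\Sigma}(x)g_\theta(y\mid x).
$$

For fixed $\alpha>0$ and base measure $\mathbb G_0$, the model is

$$
P\sim\mathrm{DP}(\alpha\mathbb G_0),\qquad\theta_i\mid P\sim P,\qquad(X_i,Y_i)\mid\theta_i\sim k_{\theta_i}.
$$

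For any finite mixing measure $V$, define

$$
f_V=\int k_\theta\,dV,\qquad p_V=\int\phi_{\mu,\Sigma}\,dV,\qquad M_V=\int m_\theta\,\phi_{\mu,\Sigma}\,dV .
$$

### 4.2 Posterior prediction

Let $\mathbb E_n$ be posterior expectation given $n$ observations. Hannah et al. analyze the first of the following estimates and compute the second:

$$
m_n(x)=\frac{\mathbb E_nM_P(x)}{\mathbb E_np_P(x)},\qquad
\tilde m_n(x)=\mathbb E_n\left[\frac{\mathbb E[M_P(x)\mid\theta_{1:n}]}{\mathbb E[p_P(x)\mid\theta_{1:n}]}\right].
$$

Our results apply to both.

## 5 Asymptotic unbiasedness without a support condition

### 5.1 The support condition is not sufficient

The main theorem of Hannah et al. (2009) asserts that $m_n(x)\to m(x)$ almost surely, for $x$ in a compact set, under three hypotheses:

(i) every Kullback–Leibler neighborhood of the true density $f_0$ has positive prior probability;

(ii) $\int|y|f_0(y\mid x)\,dy<\infty$;

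(iii) $\iint|y|^{1+\epsilon}g_\theta(y\mid x)\,dy\,\mathbb G_0(d\theta)<\infty$ for some $\epsilon>0$.

**Proposition 5.1.** *There are a Gaussian DP-GLM and a smooth density $f_0$ with $m\equiv1$ that satisfy (i), (ii), and (iii) for every $\epsilon$, such that almost surely*

$$
\limsup_n m_n(x)=\limsup_n\tilde m_n(x)=\infty\quad\text{for every }x.
$$

The proof is in Appendix A-1. The original argument passes from finiteness of a predictive moment for each $n$ to uniform integrability, and the example shows that this step fails.

### 5.2 Main theorem

Some further condition is therefore needed. Ours involves only the base measure.

**Definition 5.2.** A base measure has *bounded shape* if it is the product of a law $\mathbb G_x$ for $(\mu,\Sigma)$ and a law $\mathbb G_y$ for $(\beta_0,\beta_1,\tau)$, and the following hold for some $B>1$ and $\kappa,c,C>0$.

**(B1)** $\mathbb G_y$ is concentrated on $\{\|\beta_1\|\le B,\ 1/B\le\tau\le B\}$. On this set it has a density between $ce^{-C|\beta_0|^2}$ and $Ce^{-c|\beta_0|^2}$. The coordinate $\tau$ is omitted when it is fixed.

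**(B2)** $\mathbb G_x$ is concentrated on $\mathbb R^d\times\mathcal S$. Here $\mathcal S$ consists of all, all diagonal, or all scalar positive definite matrices with condition number at most $B$. Moreover, $\mathbb G_x(\sigma\le s)\le C\exp(-cs^{-\kappa})$ for $s>0$.

**(B3)** For each bounded subset of $\mathbb R^d\times\mathcal S$ there is $C'$ such that, for $(\mu_*,\Sigma_*)$ in that subset and $0<\epsilon<1$,

$$
\mathbb G_x\big(|\mu-\mu_*|\le\epsilon\sigma_*,\ \|\Sigma-\Sigma_*\|\le\epsilon\sigma_*^2\big)\ge\epsilon^{C'}\exp(-C'\sigma_*^{-\kappa}).
$$

Let the observations be i.i.d. copies of $(X,Y)$, with $Y$ in the sample space of the GLM. Let $Q_x$ be a conditional distribution of $Y$ given $X=x$, with mean $m(x)$. Let $p(x)$ be a density of the absolutely continuous part of the law of $X$.

**Definition 5.3.** A point $x$ is *regular* if $0<p(x)<\infty$ and, for every continuous compactly supported $\varphi$ and every $k\ge1$,

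$$
\lim_{r\downarrow0}r^{-d}\,\mathbb E\,\varphi\Big(\frac{X-x}{r},Y\Big)=p(x)\iint\varphi(u,y)\,du\,Q_x(dy),\qquad
\sup_{r>0}r^{-d}\,\mathbb E\big[(1+|Y|^k)\mathbf 1_{\{|X-x|\le r\}}\big]<\infty. \tag{2}
$$

**Theorem 5.4.** *Consider a Gaussian, Poisson or multinomial DP-GLM whose base measure has bounded shape. Suppose that $X$ is bounded and $Y$ has finite moments of all orders. Then the following hold on a single event of probability one.*

*(a) At every regular point $x$,*

$$
m_n(x)\to m(x),\qquad\tilde m_n(x)\to m(x),\qquad\mathbb E_np_P(x)\to p(x),
$$

*and the posterior distribution of $M_P(x)/p_P(x)$ converges weakly to the point mass at $m(x)$.*

*(b) Lebesgue almost every $x$ with $p(x)>0$ is regular. In particular, if $X$ has a density, the limits in (a) hold at almost every $x$ under the law of $X$.*

*(c) Suppose that, on an open set, $X$ has a continuous positive density, $x\mapsto Q_x$ is weakly continuous, and each absolute moment of $Q_x$ is bounded. Then the three displayed limits in (a) are uniform on compact subsets of that set.*

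The proof occupies Appendices A-2 to A-7.

### 5.3 Example: Gaussian model

Take the diagonal normal-inverse-gamma or the normal-inverse-Wishart base measure of Hannah et al. In both, $(\mu,\Sigma)$ is independent of the regression parameters, which have a normal-inverse-gamma law. Condition on the event

$$
\|\beta_1\|\le B,\qquad1/B\le\tau\le B,\qquad\mathrm{cond}(\Sigma)\le B .
$$

Any fixed $B>1$ is allowed, so the discarded mass can be arbitrarily small.

The resulting measure has bounded shape with $\kappa=2$. Condition (B1) is immediate, and (B2) holds because $\|\Sigma^{-1}\|$ has an exponential tail. For (B3), the density of $\mathbb G_x$ is at least $c\exp(-C\sigma^{-2})$ on bounded sets. Since $\mathcal S$ is a convex cone with nonempty relative interior, the neighborhood in (B3), taken with $\epsilon/2$, has volume at least $c\epsilon^C\min(1,\sigma_*)^C$.

The bound $B$ need not be related to the truth. For instance, Theorem 5.4 applies to noiseless data $Y=m(X)$ for every bounded measurable $m$.

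### 5.4 Example: multinomial and Poisson models

Use either covariate base measure above, and a Gaussian law for $(\beta_0,\beta_1)$ conditioned on $\|\beta_1\|\le B$. Suppose $X$ is bounded and has a density. In the multinomial model of Shahbaba and Neal (2009), arbitrary measurable class probabilities are then recovered almost everywhere. In the Poisson model, the same holds for the mean of any count response with finite moments. This includes nondegenerate binary responses, which Poisson mixtures cannot approximate even in total variation.

## 6 Conclusions and future work

The support condition, together with the moment conditions of Hannah et al., is neither sufficient nor necessary for pointwise convergence of the DP-GLM. With a base measure of bounded shape, convergence at a point follows from a Lebesgue point condition there.

Theorem 5.4 requires bounded covariates, as do the Gaussian and multinomial theorems of Hannah et al. It does not cover untruncated conjugate base measures, log-normal covariate scales, or responses with only a first moment. We leave those cases open.

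## Appendix

### A-1 Proof of Proposition 5.1

Let $X$, $\xi$ and $J$ be independent, with $X,\xi\sim N(0,1)$ and $\mathbb P(J=j)=2^{-j-1}$ for $j\ge0$. Set $Y=J+\xi$, so that $m\equiv1$. Define $t_1=2$, $n_k=\lceil\exp(t_{k-1}^4)\rceil$ and $t_k=n_k^2$.

The base measure is discrete, and all its atoms have $\mu=0$, $\Sigma=1$ and $\beta_1=0$. For $j\ge0$, atom $a_j$ has $(\beta_0,\tau)=(j,1)$ and mass proportional to $\exp(-\exp(e^j))$. For $k\ge1$, atom $b_k$ has $(\beta_0,\tau)=(t_k,t_k^2)$ and mass proportional to $t_k^{-k}$. Hypotheses (ii) and (iii) hold.

With positive prior probability, $P(\{a_j\})\ge2^{-j-1}$ for all $j\le j_0$. Then $f_P\ge f^{j_0}:=\sum_{j\le j_0}2^{-j-1}k_{a_j}$. By dominated convergence $\int f_0\log(f_0/f^{j_0})\to0$, which proves (i).

Take $n=n_k$ and $l=(\log n)^{1/4}$, so that $k\le t_{k-1}\le l$. Almost surely, for large $k$, we have $\sum_{i\le n}Y_i^2\le Cn$, and the largest response $Y_i$ lies in $[\log n,n]$. The lower bound follows from $\mathbb P(Y\ge\log n)\ge cn^{-\log2}$ and Borel–Cantelli.

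Cancel the common covariate factors. The likelihood is at most one. The marginal likelihood is at least $e^{-Cn}$, as is seen by assigning all observations to $a_0$. Hence the posterior probability that $\theta_i\in\{a_j:j>l\}$ is at most $C\exp(Cn-\exp(e^l))\to0$.

The atoms $a_j$ with $j\le l$, and $b_j$ with $j<k$, give $Y_i$ density at most $e^{-cl^6}$. The atom $b_k$ gives it density at least $c/t_k$. By the Pólya urn formula, conditionally on the other parameters, $\theta_i$ is one of the former atoms with probability at most

$$
Cn\,t_k^{k+1}e^{-cl^6}\le Ce^{5l^5-cl^6}\to0.
$$

So the intercept of $\theta_i$ is at least $t_k$ with posterior probability tending to one. All intercepts are nonnegative and all covariate densities agree. Therefore, for large $k$,

$$
m_n(x)=\tilde m_n(x)\ge\frac{t_k}{2(\alpha+n)}\to\infty.\qquad\square
$$

### A-2 Proof of Theorem 5.4: outline and reduction

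The proof has four parts.

1. Reduce the theorem to a statement about fixed data (this section).
2. Show that a nearly optimal mixture of response densities has nearly the right mean (A-3).
3. Show that a posterior draw cannot be much improved by replacing some of its components (A-4).
4. Construct a replacement near $x$, and deduce that the draw is locally flat and locally nearly optimal (A-5 to A-7).

Let $\mathcal X$ be a closed cube containing the support of $X$. For points $x_n\in\mathcal X$, set

$$
h=n^{-1/(d+\kappa)},\quad N=nh^d=h^{-\kappa},\quad L_n=\max\{\log n,\max_{i\le n}|Y_i|\},\quad\nu_n=\frac1N\sum_{i\le n}\delta_{((X_i-x_n)/h,\,Y_i)} .
$$

**Proposition A-1.** *Fix data with covariates in $\mathcal X$, and suppose that:*

*(D1) $L_n=n^{o(1)}$;*

*(D2) $\int_{|u|\le r}(1+|y|^k)\,d\nu_n\le C_kr^d$ for all $k$, $n$ and $r\ge1$;*

*(D3) $\nu_n\to p\,du\otimes Q$ vaguely, for a number $p>0$ and a probability measure $Q$.*

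*Let $m=\int y\,dQ$ and $\mathrm{err}(P)=|p_P(x_n)-p|+|M_P(x_n)-pm|$. Then $\mathbb E_n(\mathrm{err}(P)-\epsilon)_+=O(n^{-2})$ for every $\epsilon>0$.*

**Proof of Theorem 5.4, given Proposition A-1.** Let $\zeta$ range over the functions $1+|y|^k$ and a countable dense family of continuous compactly supported functions. Apply Lebesgue's differentiation theorem to the finite signed measures $\mathbb E[\zeta(Y)\mathbf 1_{\{X\in\cdot\}}]$. Almost every point is a Lebesgue point of all their densities, and is a point at which the variations of their singular parts have derivative zero. This proves (b).

Condition (D1) holds almost surely by the moment assumption. Almost surely, for each $\zeta$, each integer $j\ge1$ and all large $n$, every cube $I$ in the grid of side $h/j$ satisfies

$$
\Big|\sum_{i\le n}\zeta(Y_i)\mathbf 1_I(X_i)-n\,\mathbb E\,\zeta(Y)\mathbf 1_I(X)\Big|\le j^{-d-1}\big(N+n\,\mathbb E|\zeta(Y)|\mathbf 1_I(X)\big).
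$$

To see this, truncate $\zeta$ at $\sqrt N$. This eventually changes no observed term, and it changes the expected sum by $o(1)$. Bernstein's inequality bounds each failure probability by $2e^{-c_j\sqrt N}$, and only polynomially many cubes meet $\mathcal X$. Borel–Cantelli applies.

Summing over cubes shows that (2) implies (D2) and (D3) with $x_n=x$. Under the hypotheses of (c), the same holds for every sequence $x_n\to x$ in a compact subset of the open set.

Proposition A-1 now gives all the claims of (a), evaluated at $x_n$, except the one for $\tilde m_n$. For that one, let $e=\mathbb E[(\mathrm{err}(P)-\epsilon)_+\mid\theta_{1:n}]$ with $\epsilon\le p/4$. The denominator in $\tilde m_n$ is at least $c/n$ because of the base measure term. The ratio thus differs from $m$ by at most $C\epsilon$ if $e\le\epsilon$, and by at most $Cne$ otherwise. Taking posterior expectations proves (a).

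In (c), the functions $p$ and $m$ are continuous. Convergence along every convergent sequence $x_n$ therefore gives uniform convergence. $\square$

The rest of the Appendix proves Proposition A-1. The data are fixed and $n$ is large. By (D2) and (D3), $Q$ has all moments. Constants $c,C$ may depend on the model, $\mathcal X$, $p$, $Q$ and the constants in (D2), but on nothing else unless indicated. All parameters obey the constraints in (B1) and (B2).

### A-3 Properties of the response models

Write $g_*(y)=g(y\mid0,1)$. In all three models,

$$
g_\theta\le C,\qquad g_*(y)\ge e^{-C(1+|y|^2)} .
$$

Also, $g$ is Lipschitz in $(\eta,\tau)$ with constant $C(1+|y|)$, and the Gaussian $g$ is uniformly Lipschitz in $y$. Let $\|\cdot\|_L$ be the supremum norm over $x\in\mathcal X$ and $|y|\le L$.

We use Bernstein's approximation theorem. If a function is holomorphic and bounded by $K$ on a fixed complex neighborhood of a cube, its Chebyshev series truncated at degree $j$ has error at most $CKe^{-cj}$ on the cube.

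**Lemma A-2.** *Let $L\ge2$.*

*(a) Every $g_\theta$ is within $e^{-L}$ in $\|\cdot\|_L$ of an element of one linear space of dimension at most $L^C$. Its coefficients can be taken bounded and continuous in $\theta$.*

*(b) For every $\theta$, $\ \mathbb G_0\{\theta':\|g_{\theta'}-g_\theta\|_L\le e^{-L}\}\ge\exp(-L^C)$.*

**Proof.** If $|\mathrm{Im}\,z|\le1$, then $\mathrm{Re}\,e^z\ge|e^z|/2$. So on the strip $\max_j|\mathrm{Im}\,\eta_j|\le1$, the Poisson density is bounded by $2^y$ and the multinomial density by $2$.

The slopes are bounded. Hence, for each of the at most $CL$ values of $y$, the function $x\mapsto g_\theta(y\mid x)$ is holomorphic and bounded by $e^{CL}$ on a fixed neighborhood of $\mathcal X$. In the Gaussian model the same holds jointly in $(x,y/L)$, with bound $e^{CL^2}$. Truncation at degree $CL^2$ proves (a).

For (b), clip each coordinate of $\beta_0$ to $[-CL,CL]$. In the multinomial model, first subtract the largest coordinate from all of them. This changes $g_\theta$ by at most $e^{-L}/2$ in $\|\cdot\|_L$. A ball of radius $e^{-CL}$ about the new response parameter changes it by at most another $e^{-L}/2$. By (B1), that ball has mass at least $e^{-CL^2}$. $\square$

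**Lemma A-3.** *For every $k$, $\ \mathbb E_n\int\sigma^{-k}dP\le n^{C_k}$ and $\mathbb E_n\int|m_\theta(x_n)|^kdP\le L_n^{C_k}$.*

**Proof.** We have $\mathbb E[P\mid\theta_{1:n}]=(\alpha\mathbb G_0+\sum_i\delta_{\theta_i})/(\alpha+n)$. It therefore suffices to bound the moments under $\mathbb G_0$ updated by an arbitrary cluster, possibly empty. The covariate and response parameters remain independent under this law.

The covariate likelihood is at most $\max(1,\sigma^{-dn})$, and its prior integral is at least $e^{-Cn}$. By (B2), the set $\{\sigma<n^{-2/\kappa}\}$ contributes $o(1)$ to the expectation of $\sigma^{-k}$. This gives the first bound.

The second is trivial for the multinomial model. Otherwise, condition on $(\beta_1,\tau)$. The response likelihood decreases in $\beta_0$ beyond $t_0$, where $t_0=L_n+C$ for the Gaussian model and $t_0=\log L_n+C$ for the Poisson model. Comparison with $[t_0,t_0+1]$ bounds the posterior density at $\beta_0\ge t_0+1$ by $C\exp(Ct_0^2-c\beta_0^2)$. The Gaussian lower tail is symmetric. Integration gives the second bound. $\square$

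For a finite measure $A$ on the pairs $(\eta,\tau)$, put

$$
g_A=\int g(\cdot\mid\eta,\tau)\,dA,\qquad\Phi(A)=|A|-p\int\log g_A\,dQ,\qquad\Phi^*=\inf_A\Phi(A).
$$

The infimum is finite because $g_A\le C|A|$ and $\Phi(\delta_{(0,1)})<\infty$.

**Lemma A-4.** *Let $\Phi(A)\le\Phi^*+\epsilon$ with $0<\epsilon\le1$, and let $F_T=\{|\nabla b(\eta)|<T\}$. Then*

$$
\big||A|-p\big|\le C\sqrt\epsilon,\qquad\Big|\int_{F_T}\nabla b\,dA-pm\Big|\le C_T\sqrt\epsilon+C\sqrt{A(F_T^c)} .
$$

**Proof.** Define $d\pi=p\,g(y\mid\eta,\tau)g_A(y)^{-1}\,dA\,dQ$. Its $y$-marginal is $pQ$. If a measure $A'$ satisfies $g_{A'}(y)=\int e^{\omega(\eta,\tau,y)}g(y\mid\eta,\tau)\,dA$, then Jensen's inequality gives

$$
\int\omega\,d\pi\le p\int\log(g_{A'}/g_A)\,dQ\le|A'|-|A|+\epsilon .
$$

Taking $\omega=\pm\sqrt\epsilon$ proves the first claim. Taking $\omega=\mathbf 1_{F_T^c}$ gives $\pi(F_T^c)\le2A(F_T^c)+\epsilon$.

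Now take $\omega=(v\cdot y)\mathbf 1_{F_T}$ with $|v|=\sqrt\epsilon$. This is allowed because

$$
e^{v\cdot y}g(y\mid\eta,\tau)=e^{(b(\eta+\tau v)-b(\eta))/\tau}g(y\mid\eta+\tau v,\tau).
$$

On $F_T$ the factor on the right is $1+v\cdot\nabla b(\eta)+O(C_T\epsilon)$. As the direction of $v$ is arbitrary,

$$
\Big|\int_{F_T}y\,d\pi-\int_{F_T}\nabla b\,dA\Big|\le C_T\sqrt\epsilon.
$$

Finally, $\int y\,d\pi=pm$, and $\int_{F_T^c}|y|\,d\pi\le C\pi(F_T^c)^{1/2}$ by Cauchy–Schwarz. $\square$

### A-4 A replacement inequality for the posterior

Give $W$ the gamma process prior with shape $\alpha\mathbb G_0$, and reweight its law by $e^{\ell(W)}$, where

$$
\ell(W)=\sum_i\log f_W(X_i,Y_i)-n|W|.
$$

Then $P=W/|W|$ has the DP-GLM posterior, and $|W|$ is gamma with shape $n+\alpha$ and rate $n+1$. We call this reweighted law the posterior of $W$.

Unless original units are specified, we now use the coordinate $u=(x-x_n)/h$. We transform $\mu$ and $\Sigma$ accordingly and divide all masses by $h^d$. The values of $f_W$, $p_W$ and $M_W$ are unchanged.

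A *cell* of side $s=2^j\le1/h$, $j\in\mathbb Z$, is a set $\{\theta:\mu\in I,\ s/2<\sigma\le s\}$, where $I$ is a dyadic cube of side $s$. Its center is the center of $I$. Put $\delta=\exp(-L_n^3)$. A cell is *active* for $V$ if its $V$-mass exceeds $\delta s^{d+1}$. Define

$$
\mathrm{cost}(V)=\sum_{\text{active cells}}s^{-\kappa}.
$$

The restriction of $V$ to its inactive cells is its *remainder*. Inactive cells of side $s$ contribute at most $C\delta s$ to $p_V$. So the remainder contributes at most $C\delta/h$ to $p_V$ and to $f_V$, everywhere. We write $W_U$ for the restriction of $W$ to $U$.

**Lemma A-5.** *Let $\mathcal U_n$ be a family of at most $n^C$ parameter sets, including the whole space. There are $c_0>0$ and an event $\Omega_n$, of posterior probability at least $1-\exp(-N^{1/3})$, on which $|h^d|W|-1|\le1/\log n$, $\mathrm{cost}(W)\le n^2$, and*

$$
c_0\,\mathrm{cost}(W_U)+|W_U|-|V|+\int\log\frac{f_{W_{U^c}}+f_V+\sqrt\delta}{f_W}\,d\nu_n\le C\sum_{j=1}^J(\sigma_j^{-\kappa}+N^{-3/4})+2N^{-1/2}. \tag{A-1}
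$$

*The inequality holds simultaneously for all $U\in\mathcal U_n$ and all $V=\sum_{j=1}^Jv_j\delta_{\theta_j}$ satisfying*

$$
J\le n^{\log n},\qquad|V|\le3h^{-d},\qquad|\mu_j|,\ \sigma_j\le(4+4\,\mathrm{diam}\,\mathcal X)/h.
$$

**Proof.** In this proof, masses are in original units until we divide by $N$.

A gamma variable of shape $a$ exceeds $v$ with probability at most $2a\log(1+1/v)$, by its Laplace transform. Cell masses are independent under the prior. By (B2), for small $c_0$,

$$
\log\mathbb E\,e^{c_0N\mathrm{cost}(W)}\le C\sum_{t=2^jh\le1}e^{(c_0-c)t^{-\kappa}}\big(L_n^3+\log(1/t)\big)\le CL_n^3 .
$$

Let $V'$ be an independent gamma process with shape $\alpha\mathbb G_0/n$, and set

$$
\xi_U(W)=e^{c_0N\mathrm{cost}(W_U)}\,\mathbb E_{V'}\,e^{\ell(W_{U^c}+V')-\ell(W)} .
$$

Under the prior, $W_{U^c}+V'$ is independent of $W_U$ and has shape at most $(1+1/n)\alpha\mathbb G_0$. Formula (1) gives

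$$
\mathbb E\,e^{\ell(W_{U^c}+V')}\le e(n+1)^\alpha\,\mathbb E\,e^{\ell(W)}.
$$

Hence $\mathbb E_n\xi_U\le\exp(CL_n^3)$. Let $\Omega_n$ be the event that $\xi_U\le e^{\sqrt N}$ for all $U\in\mathcal U_n$ and that the stated bound on $|W|$ holds. Markov's inequality, (D1) and the gamma tail bound give its probability.

We next bound $\xi_U$ from below. Add to $V$ an atom $\theta_0$ of weight $v_0=1/n$, with covariate density $\phi_{x_n,I}$ in original units and response density $g_*$. At every observation it contributes at least $\sqrt\delta+4\delta$.

Let $O_j=\{\theta:\|k_\theta-k_{\theta_j}\|_{L_n}\le\delta\}$, with kernels in original units. Apply (B3) with $\epsilon=c\delta\min\{1,(h\sigma_j)^d\}$, and Lemma A-2(b) with $L=\log(1/\epsilon)$. This gives

$$
\mathbb G_0(O_j)\ge\exp(-CN\sigma_j^{-\kappa}-L_n^C).
$$

Put $\epsilon'=1/(n(J+1))$, and split $V'$ into independent gamma processes $V_0',\dots,V_J'$ of shape $\epsilon'\alpha\mathbb G_0$. From the gamma density, the event

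$$
V_j'(O_j)\in[v_j,v_j+\epsilon'],\qquad V_j'(O_j^c)\le\epsilon'
$$

has probability at least $c\epsilon'^3\mathbb G_0(O_j)$. When all these events occur, $f_{V'}\ge f_V+\sqrt\delta$ at the observations and $|V'|\le|V|+3/n$, where $V$ excludes the added atom. Insert these bounds into $\xi_U\le e^{\sqrt N}$, take logarithms and divide by $N$. Since $L_n^C\le N^{1/4}$, we obtain (A-1).

Finally, take $U$ to be the whole space and $V=0$. Active cells have $s\ge\mathrm{cost}(W)^{-1/\kappa}$, so $\log f_W\le C\log(n+\mathrm{cost}(W))$. Then (A-1) gives

$$
\mathrm{cost}(W)\le Cn\{L_n^3+\log(n+\mathrm{cost}(W))\}.
$$

The cost is finite on $\Omega_n$, so it is at most $n^2$. $\square$

### A-5 Dominating a mixture by few components

Let $\theta(z,\lambda)$ be the component with covariate density $\phi_{z,4\lambda^2I}$ and response density $g_*$. If $p_V\le w\phi_{z,\lambda^2I}$, then

$$
w\,k_{\theta(z,\lambda)}(u,y)\ge\exp\Big\{\frac{|u-z|^2}{4\lambda^2}-C(1+|y|^2)\Big\}f_V(u,y). \tag{A-2}
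$$

**Lemma A-6.** *There is $C_0\ge2$ such that the following holds for all large $L$. Suppose $p_V\le w\phi_{z,\lambda^2I}$, and $V$ is concentrated on a set $\Theta'$ on which $\sigma\ge\lambda/(2L)$ and $\Sigma\preceq\lambda^2I$. Then there is a measure*

$$
V'=V''+we^{-L}\delta_{\theta(z,\lambda)}
$$

*with at most $L^{C_0}$ atoms such that $f_{V'}\ge f_V$ at all observations with $|y|\le L$. Moreover, $|V''|\le|V|$, and the atoms of $V''$ lie in $\Theta'\cap\{|\mu-z|\le3L^2\lambda\}$.*

**Proof.** Let $|y|\le L$. Outside the ball $|u-z|\le L^2\lambda$, the added atom dominates $f_V$ by (A-2). Inside the ball, it contributes at least $w\lambda^{-d}e^{-L^4}$. It suffices to approximate $f_V$ to this accuracy on the ball. Note that $|V|\le w$.

Discard the components with $|\mu-z|>3L^2\lambda$. On the ball, they contribute at most $Cw\lambda^{-d}L^de^{-2L^4}$.

As a function of $\xi=(u-z)/(L^2\lambda)$, each remaining $\lambda^d\phi_{\mu,\Sigma}$ is entire and bounded by $(2L)^d\exp(2L^6|\mathrm{Im}\,\xi|^2)$. Its Chebyshev truncation of degree $CL^6$ has error at most $e^{-2L^4}$. Combine this with Lemma A-2(a), applied with $2L^4$. All remaining kernels are then approximated, within $C\lambda^{-d}L^de^{-2L^4}$, in one linear space of dimension at most $L^C$.

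By Carathéodory's theorem, the integrals of $j$ integrable functions against a finite measure are reproduced by a measure with the same mass and at most $j+1$ atoms. The atoms can be chosen in any set of full measure. Apply this to the coefficients of the approximations to obtain $V''$. The total error is at most $Cw\lambda^{-d}L^de^{-2L^4}$, which is small enough. $\square$

### A-6 Local replacement

Fix

$$
a=\min\{1/4,\ \kappa/(4C_0)\},\qquad\gamma=a/(8C_0).
$$

From now on $R$ and $r$ are powers of two, and $R$ exceeds a large constant $R_0$. Write

$$
\rho=R^{1-a},\qquad\Delta=R^{1-a/2},\qquad\langle\mu\rangle=\max(R,|\mu|).
$$

Let $H(r)$ be $\int_{|u|\le r}p_W\,du$ plus the cost of the $W$-active cells of side at most $r$ centered within distance $r$ of the origin. Call $R$ *tame* if $R\le h^{-1/2}$ and $H(r)\le\exp(r^\gamma)$ for all $r\ge R$.

A component with $|\mu|,\sigma\le r$ gives probability at least $c$ to $\{|u|\le r\}$. Thus, for tame $R$,

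$$
V(|\mu|\le r,\ \sigma\le r)\le C\exp(r^\gamma)\qquad\text{whenever }p_V\le p_W\text{ and }r\ge R. \tag{A-3}
$$

**Sweeping.** Let $\mathcal K=\{\sigma>\langle\mu\rangle^{1-a}\}$. For a component in $\mathcal K$, run a Brownian motion $\mu_v$ with covariance $\Sigma$ from $\mu$, and put $\Sigma_v=(1-v)\Sigma$. Stop when $\sqrt{1-v}\,\sigma=\langle\mu_v\rangle^{1-a}$. Until then the scale is at least $\rho$, so $\phi_{\mu_v,\Sigma_v}(u)$ is a bounded martingale.

By optional stopping, the component is exactly a mixture of components on the boundary of $\mathcal K$, with the same response parameters. We call this replacement *sweeping*. It preserves $f_V$, $p_V$ and total mass.

Let $R$ be tame. Remove the remainder from $W$ and sweep. The components with $|\mu|\le2R$ have total mass at most $e^{CR^\gamma}$. They have $\sigma\ge e^{-CR^\gamma}$ by the bound on $H(4R)$. Those with $r<|\mu|\le2r$, $r\ge2R$, have density and gradient at most $Ce^{-cr^{2a}}$ on $|u|\le R$. By (A-3), the resulting measure $W^\circ$ satisfies

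$$
p_W(u)+\int|\nabla\phi_{\mu,\Sigma}(u)|\,dW^\circ\le\exp(CR^\gamma),\qquad|u|\le R. \tag{A-4}
$$

Let $T$ be zero or a power of two in $[1,n]$. Let $W^T$ be the restriction of $W$ to $\{|m_\theta(x_n)|\ge T\}$, so that $W^0=W$. Let $K_T(t)$ be the cost of the $W^T$-active cells of side at most $2\rho$ centered within distance $t$ of the origin.

**Lemma A-7.** *For a suitable family $\mathcal U_n$, the following holds on $\Omega_n$. Let $R\ge R_0$ be tame, let $T$ be as above, and let $|A|\le p+2$. There is $t\in[5R/8,7R/8]$ such that $\chi=\mathbf 1_{\{|\cdot|\le t\}}*\phi_{0,\rho^2I}$ satisfies*

$$
\frac{c_0}{2}K_T(R/2)+\int_{|u|\le R}\chi\,(p_{W^T}-|A|)\,du+\int_{|u|\le R}\log\frac{f_W-\chi f_{W^T}+\chi g_A}{f_W}\,d\nu_n\le CR^{-\kappa/2}. \tag{A-5}
$$

**Proof.** *Choice of shell.* Consider the radii $t=5R/8+2i\Delta\le7R/8$, $i\ge0$. There are at least $R^{a/2}/8$ of them, and the shells $(t-\Delta,t+\Delta]$ are disjoint. By tameness, $\log(R^{-\kappa}+K_T(\cdot))$ increases by at most $2R^\gamma$ across all of them. Hence some $t$ satisfies

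$$
K_T(t+\Delta)-K_T(t-\Delta)\le CR^{\gamma-a/2}\big(K_T(t-\Delta)+R^{-\kappa}\big). \tag{A-6}
$$

Take the union of $\mathcal K$ with all cells of side at most $2\rho$ centered within distance $t+\Delta$. Let $U$ be its intersection with $\{|m_\theta(x_n)|\ge T\}$. As $R$, $T$ and $i$ vary, there are at most $n^C$ such sets. Together with the whole space, they form $\mathcal U_n$. We have $\mathrm{cost}(W_U)\ge K_T(t-\Delta)$.

*The new components.* Let $\psi=1-\chi=\int_{|z|>t}\phi_{z,\rho^2I}\,dz$. The product $\psi\phi_{\mu,\Sigma}$ is a mixture of Gaussians with covariance $(\Sigma^{-1}+\rho^{-2}I)^{-1}\in\mathcal S$. So multiplying a mixture by $\psi$ gives another mixture in the model. Likewise, $\chi g_A$ is a mixture with covariance $\rho^2I$ and zero slopes.

Sweep $W_U\cap\mathcal K$, that is, the part of $W_U$ in $\mathcal K$. Build $V$ as the sum of the following pieces.

1. Multiply the swept components with $|\mu|\le R$ by $\psi$, and add $\chi g_A$. Apply Lemma A-6 with $z=0$, $\lambda=R$ and $L=R^a$. By (A-3) we can take $w\le e^{CR^\gamma}$.

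2. For each $r$ with $R\le r\le2\,\mathrm{diam}(\mathcal X)/h$, take the swept components with $r<|\mu|\le2r$. Apply Lemma A-6 with $z=0$, $\lambda=r$, $L=r^a$ and $w\le e^{Cr^\gamma}$.

3. For each cell counted in $K_T(t+\Delta)$ but not in $K_T(t-\Delta)$, multiply the part of $W_U$ in that cell and outside $\mathcal K$ by $\psi$. Apply Lemma A-6 with $z$ the center of the cell, $\lambda=2\sqrt B\,s$, $L=R^{2\gamma}$ and $w=CW(\text{cell})$. The new scales lie in $[s/3,R]$, and the numbers $w$ sum to at most $Ce^{R^\gamma}$.

4. Multiply by $\psi$ the part of $W_U$ outside $\mathcal K$ in the cells counted in $K_T(t-\Delta)$. Its covariate density is then at most $e^{-2c_1R^a}\phi_{0,R^2I}$, for some $c_1>0$. Replace it by the single atom $\theta(0,R)$ with weight $e^{-c_1R^a}$. For this piece set $z=0$, $\lambda=R$ and $L=R^\gamma$.

To check the bound in piece 4, note that its components have total mass at most $Ce^{R^\gamma}$, with $|\mu|\le t-3\Delta/4$ and $e^{-CR^\gamma}\le\sigma\le2\rho$. If $|u-\mu|\le\Delta/4$, then $\psi(u)\le Ce^{-cR^a}$. Otherwise, $\phi_{\mu,\Sigma}(u)\le\exp(CR^\gamma-cR^a-c|u-\mu|^2/\rho^2)$.

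We have omitted only part of the remainder of $W^T$, and swept components with $|\mu|>2\,\mathrm{diam}(\mathcal X)/h$. At an observation these contribute at most $C\delta/h+Ch^{-d}\exp(-ch^{-2a})\le\sqrt\delta$.

*Likelihood.* At observations with $|y|\le L$, each new piece dominates the mixture it replaces. For piece 4 this follows from (A-2) and $2\gamma<a$. When $|y|>L$, (A-2) gives domination up to the factor $\exp\{|u-z|^2/(4\lambda^2)-C|y|^2\}$.

In every piece, $L\ge R^\gamma$ and $|z|,\lambda\le L^{1/\gamma}$. The factor is therefore at least one if $|u|>|y|^{2/\gamma}$. Put $\mathcal B=\{|y|>R^\gamma,\ |u|\le|y|^{2/\gamma}\}$. At every observation,

$$
f_{W_{U^c}}+f_V+\sqrt\delta\ge e^{-C|y|^2\mathbf 1_{\mathcal B}}\,(f_W-\chi f_{W^T}+\chi g_A).
$$

By (D2) with a large fixed $k$,

$$
\int_{\mathcal B}|y|^2d\nu_n\le C\sum_{j\ge0}(2^jR^\gamma)^{2-k+2d/\gamma}\le CR^{-\kappa}.
$$

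*Mass.* The atoms $\theta(z,\lambda)$ have total mass at most $CR^{-\kappa}$. Consider the components of $W^T$ outside $U$, and the swept components with $|\mu|>R$. They have $|\mu|\ge t+\Delta/2$ and $\sigma\le\langle\mu\rangle^{1-a}$. Hence $\int\chi\phi_{\mu,\Sigma}\,du\le Ce^{-c\langle\mu\rangle^a}$, and by (A-3) they contribute at most $CR^{-\kappa}$ to $\int\chi p_{W^T}\,du$.

Every other component of $W^T$ was multiplied by $\psi$ or omitted. It follows that

$$
|W_U|-|V|\ge\int\chi\,(p_{W^T}-|A|)\,du-CR^{-\kappa}.
$$

*Prior cost.* The measure $V$ meets the requirements of Lemma A-5. The last display bounds its mass. There are at most $N\,\mathrm{cost}(W)\le n^3$ active cells, so it has at most $n^C$ atoms. Lemma A-6 and $R\le h^{-1/2}$ bound its locations and scales.

Pieces 1, 2 and 4 have at most $Ch^{-aC_0}\le CN^{1/4}$ atoms, and $N^{-1/2}\le R^{-\kappa}$. Their contribution to the right side of (A-1) is therefore at most

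$$
C\sum_{r\ge R}r^{aC_0-\kappa(1-a)}+CR^{-\kappa}\le CR^{-\kappa/2}.
$$

In piece 3 we have $N^{-3/4}\le\sigma^{-\kappa}$. By (A-6), that piece contributes at most

$$
CR^{2\gamma C_0+\gamma-a/2}\big(K_T(t-\Delta)+R^{-\kappa}\big)\le\frac{c_0}2\big(K_T(t-\Delta)+R^{-\kappa}\big),
$$

because the exponent is negative and $R_0$ is large.

Substitute these estimates into (A-1), and use $t-\Delta\ge R/2$. We obtain (A-5) with both integrals taken over all $u$. On $|u|>R$, both integrands are at least $-C\chi(u)$, and $\chi(u)\le Ce^{-c|u|^2/\rho^2}$. By (D2), removing this region costs at most $CR^{-\kappa}$. $\square$

### A-7 Proof of Proposition A-1

Steps 1 to 4 take place on $\Omega_n$. Note that $\chi\ge1/2$ on $|u|\le R/2$. Also, by concavity, the logarithm in (A-5) is at least $\chi\log(g_A/f_W)$.

**Step 1: every $R\in[R_0,h^{-1/2}]$ is tame.** The largest such $R$ is tame, because $H\le2h^{-d}+n^2$. Suppose $R$ is tame, and apply (A-5) with $T=0$ and $A=\delta_{(0,1)}$. By (A-4), the logarithm is at least $-C(R^\gamma+|y|^2)$. Condition (D2) gives

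$$
K_0(R/2)+\int_{|u|\le R/2}p_W\,du\le CR^{d+1}.
$$

Cells of side greater than $2\rho$ add at most $CR^d$ to $H(R/2)$. After enlarging $R_0$, we have $H(R/2)\le CR^{d+1}\le\exp((R/2)^\gamma)$. So $R/2$ is tame, and downward induction proves the claim.

**Step 2: small cost implies flatness.** Suppose $R$ is tame and $K_T(R/2)\le CR^{-\kappa/2}$. We claim that

$$
\int|\phi_{\mu,\Sigma}(0)-\phi_{\mu,\Sigma}(u)|\,dW^T\le CR^{-1/4}p_{W^T}(u)+CR^{-1},\qquad|u|\le1. \tag{A-7}
$$

The remainder of $W^T$ contributes at most $R^{-1}$, so discard it. By the cost bound, every remaining component with $|\mu|\le R/4$ has $\sigma\ge cR^{1/2}$.

First suppose $|\mu|\le\sigma\langle\mu\rangle^{1/4}$. Then $\sigma\ge c\langle\mu\rangle^{1/2}$, whether or not $|\mu|\le R/4$. Hence

$$
\Big|\log\frac{\phi_{\mu,\Sigma}(0)}{\phi_{\mu,\Sigma}(u)}\Big|\le\frac{1+|\mu|}{\sigma^2}\le CR^{-1/4}.
$$

Otherwise $|\mu|\ge\max(2,\sigma)$, and on the unit ball

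$$
\phi_{\mu,\Sigma}\le(|\mu|/\sigma)^de^{-c|\mu|^2/\sigma^2}\le Ce^{-c\langle\mu\rangle^{1/2}}.
$$

By (A-3), these components contribute at most $CR^{-1}$. This proves (A-7).

**Step 3: components with large means have little weight.** Let $j_0=\lceil\max(2,4/\kappa)\rceil$, and note that $j_0\gamma\le1/2$. Let $T_n$ be the largest power of two not exceeding $h^{-1/(2j_0)}$. For a power of two $T\in[T_0,T_n]$, with $T_0$ a large constant, apply (A-5) with

$$
R=T^{j_0},\qquad A=R^{-d-\kappa}\delta_{(0,1)}.
$$

Suppose $|m_\theta(x_n)|\ge T$. Since slopes are bounded, $|m_\theta|\ge cT$ on $\mathcal X$. In the Gaussian and Poisson models, this gives $g_\theta\le e^{-cT}$ for $|y|\le T^{1/4}$. In the multinomial model there is no such $\theta$.

By (A-4), at observations with $|u|\le R$ and $|y|\le T^{1/4}$,

$$
f_{W^T}\le e^{-cT+C\sqrt T}\le g_A.
$$

The logarithm in (A-5) is nonnegative there. For $|y|>T^{1/4}$, it is at least $-C(R+|y|^2)$. By (D2) with a large fixed $k$, its integral is at least $-CR^{-\kappa}$. Therefore

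$$
K_T(R/2)+\int_{|u|\le1}p_{W^T}\,du\le CR^{-\kappa/2}.
$$

Apply (A-7) at a point of the unit ball where $p_{W^T}$ is at most its average. This gives

$$
p_{W^T}(0)\le CT^{-2},\qquad T_0\le T\le T_n. \tag{A-8}
$$

**Step 4: the local mixture is nearly optimal.** Fix a large $R$, put $\epsilon_R=R^{-d-\kappa}$, and let $n\to\infty$. Choose $A^*\ge\epsilon_R\delta_{(0,1)}$ with $\Phi(A^*)\le\Phi^*+2\epsilon_R$. Lemma A-4 gives $|A^*|\le p+2$.

Let $\bar A_u$ be the image of $\phi_{\mu,\Sigma}(u)W(d\theta)$ under $\theta\mapsto(\beta_0+\beta_1x_n,\tau)$. Put $A_u=\bar A_u+\epsilon_R\delta_{(0,1)}$. For $|u|\le R$, (A-4) gives

$$
|f_W(u,y)+\epsilon_Rg_*(y)-g_{A_u}(y)|\le C_Rh(1+|y|).
$$

Apply (A-5) with $T=0$ and $A=A^*$, and bound the logarithm below by

$$
\chi\log\frac{g_{A^*}}{f_W+\epsilon_Rg_*}.
$$

On $|u|\le R$, this function is at most $C_R(1+|y|^2)$ in absolute value. On bounded sets of $y$, it is within $o(1)$ of $\chi\log(g_{A^*}/g_{A_u})$. Removing the remainder of $W$ changes the latter by $o(1)$ and, by (A-4), makes it Lipschitz uniformly in $n$, $W$ and $t$.

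By (D2), (D3) and the Arzelà–Ascoli theorem, we may thus replace $\nu_n$ by $p\,du\otimes Q$, with an error that is $o(1)$ uniformly on $\Omega_n$. Since $|A_u|=p_W(u)+\epsilon_R$, for all $n\ge n_0(R)$ we obtain

$$
\frac{c_0}2K_0(R/2)+\int_{|u|\le R}\chi(u)\big(\Phi(A_u)-\Phi^*\big)\,du\le CR^{-\kappa/2}.
$$

The integrand is nonnegative. So Step 2 applies with $T=0$, and some $|u|\le1$ has $\Phi(A_u)\le\Phi^*+CR^{-\kappa/2}$. Lemma A-4 bounds $|A_u|$ by a constant. Then (A-7) shows that $A_u$ and $\bar A_0$ are within $CR^{-1/4}$ in total variation.

Fix a power of two $T\ge T_0$. By (A-8), $\bar A_0(F_T^c)\le CT^{-2}$. Lemma A-4, applied to $A_u$, yields

$$
|p_W(0)-p|+\Big|\int_{F_T}\nabla b\,d\bar A_0-pm\Big|\le C_TR^{-c}+C/T. \tag{A-9}
$$

**Step 5: posterior expectations.** Summing (A-8) over powers of two shows that components with $T\le|m_\theta(x_n)|<T_n$ contribute at most $C/T$ to $M_W(0)$.

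Given $\epsilon>0$, choose $T$ large, and then $R$ large, in (A-9). Return to original units, in which $|W|\to1$ uniformly on $\Omega_n$. For large $n$, on $\Omega_n$,

$$
\mathrm{err}(P)\le\epsilon+\int\sigma^{-d}\,|m_\theta(x_n)|\,\mathbf 1_{\{|m_\theta(x_n)|\ge T_n\}}\,dP .
$$

By Lemma A-3 and Cauchy–Schwarz, the last integral has posterior expectation at most $n^CT_n^{-k}L_n^{C_k}$ for every $k$, with $C$ independent of $k$. Since $T_n\ge n^c$ and $L_n=n^{o(1)}$, this is $O(n^{-2})$ for large $k$.

Lemma A-3 also gives $\mathbb E_n\,\mathrm{err}(P)^2\le n^C$. So the complement of $\Omega_n$ contributes at most $n^C\exp(-N^{1/3}/2)$ to $\mathbb E_n(\mathrm{err}(P)-\epsilon)_+$. This proves Proposition A-1 and completes the proof of Theorem 5.4. $\square$
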